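# When Does a White Space Database Beat Perfect Sensing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the information market of Luo, Gao and Huang, a TV white space database knows only part of the interference, and its service is assumed to be worth no more than perfect sensing. We ask whether this remains true when the database uses the same data to recommend channels. We consider a large network with a fixed number of evenly loaded channels and independent link interference satisfying moment conditions. Utility is the reduction in expected interference. Let $g(\eta)$ be the value of an interference report at market share $\eta$, and $A(\eta)$ the value of the best recommendation. For $\eta$ bounded away from zero, we prove that
$$g(\eta)+c\le A(\eta)\le g(2\eta)+o(1)$$
for a constant $c>0$. Hence a database with at most half of the market has no asymptotic advantage over perfect sensing. If the interference from outside systems has small variance, the database beats perfect sensing above a sharp threshold share, which is asymptotically at least $1/2$ and bounded away from $1$. Suitable interference laws bring the threshold arbitrarily close to either end. For two channels and fixed, frequency-flat interference laws, it tends to $1/(\pi P_*^2)\approx0.547$, where $P_*$ is the Parisi constant.

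## I. Introduction

### A. Motivations

Luo, Gao and Huang [1] introduced a market in which geo-location databases sell channel quality information to white space devices (WSDs). A WSD can pick a channel at random, sense all channels without error, or subscribe to a database. A database knows the interference caused by TV stations and by its own subscribers, so its information improves with its market share.

The analysis in [1] rests on a ranking of these options. Its Assumption 3 places every database below perfect sensing, because sensing already finds the best channel. This is correct for the interference reports modeled in the appendix of [1]. It also implies that the market disappears when sensing is free.

However, a database that knows the interference each subscriber *receives* from the others also knows the interference each subscriber *causes*. By recommending channels jointly, it can steer subscribers away from those they would harm most. A sensing WSD gets no such protection, but it does see the non-subscribers, whom the database cannot see. This leads to our question:

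*Can a database with partial information serve its subscribers better than perfect sensing would, and what market share does it need?*

### B. Contributions

We answer the question for large networks with independent links and evenly loaded channels (Assumptions 1–3). The model covers both many weak interferers and a few strong ones. Unless stated otherwise, utility is the reduction in expected interference.

- *Value of recommendation.* At any fixed positive share, recommending is worth strictly more than reporting, and asymptotically at most as much as reporting with twice the share (Theorem 1). Subscribers follow the recommendation voluntarily.

- *Market share threshold.* A non-vanishing advantage over sensing requires a majority of the market. When outside interference has small variance, there is a sharp threshold bounded away from $1$ (Theorem 2). For every number of channels, neither $1/2$ nor $1$ can be improved uniformly over interference laws (Proposition 2).

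- *Online service.* We find the asymptotically optimal value when channels are assigned irrevocably on arrival and loads stay even throughout. If the report value is concave, as it always is for two channels, such a service has no asymptotic advantage over sensing (Proposition 1).

- *Market consequences.* Under free sensing, at most one database can sell at a non-vanishing price, and one can do so if outside interference has small variance (Proposition 3). For fixed laws with positive link interference and six finite moments, the same threshold governs Shannon rates (Proposition 5).

The main difficulty is the lower bound. Links are not reciprocal, so an assignment in which everyone uses its best channel need not exist, and greedy assignment can fall short of the report value. We show that such an assignment exists with at least inverse-polynomial probability, whatever the interference law. We then plant one, improve it, and transfer the improvement back to the original network.

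Section II reviews related work and Section III gives the model. Sections IV and V study the value of recommendation and the market threshold. Section VI gives explicit results, and Section VII concludes. All proofs are in the Appendix.

## II. Related Work

The information markets in [1]–[3] value a database through the interference levels it reports. In [4], Bistritz and Leshem studied approximate best responses in geometric random interference games with a growing number of channels. In [5], Bergemann and Morris studied the obedience condition that we use. In [6], Zhu and Savla studied obedient recommendations with partial participation in nonatomic routing. There all users of a route bear the same cost, so a follower cannot beat an outsider who observes the realized costs. Here interference depends on the pair of users, and a follower can.

Optimal recommendation is a balanced, weighted Max-$K$-Cut problem with external fields. In [7], Coja-Oghlan, Moore and Sanwalani gave greedy and first-moment bounds for random graphs. In [8]–[10], Dembo, Montanari, Sen, Jagannath and Ko expressed large-degree limits through spin glass ground states. Those variational formulas do not directly compare the optimum with the value of selfish channel selection. Our lower bound does so for every $K$, including at bounded degree. In the dense case it improves the greedy gain by a factor exceeding $3/(2\sqrt2)$, and its ratio to the first-moment bound tends to one as $K\to\infty$. For two channels in the dense flat case the exact constant is known [8], and we use it.

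The closest argument to our lower bound is due to Anastos, Cooley, Kang and Kwan [11, Theorem 1.7]. They combined a second moment with Frieze's concentration idea [12]. Their result is that a random digraph with $np(1-p)\to\infty$ typically has a bisection in which all but $o(n)$ vertices best respond. Our Lemma 3 applies to any weight law and any $K$, with $O(\sqrt{n\log n})$ exceptions. It uses the fact that the joint response to two configurations depends only on their overlap, which is familiar from asymmetric neural networks [13]. Transfer from a planted law follows Achlioptas and Coja-Oghlan [14].

Our upper bound adapts the interpolation method of Guerra [15] and Franz and Leone [16]; see [17] for the Potts antiferromagnet. To our knowledge, the strict lower bound and the market share threshold are new.

## III. System Model

There are $N$ WSDs and a fixed number $K\ge2$ of channels. A database has $n=\eta N$ subscribers. Both $n$ and $N$ are positive multiples of $K$.

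### A. Interference

As in [1], WSD $i$ on channel $k$ receives interference $U_{ik}$ from TV stations, $V_{ik}$ from outside systems, and $W^k_{ij}$ from each WSD $j$ on that channel. The database knows $U_{ik}$ and $W_{ij}^k$ when $i$ and $j$ are its subscribers, and nothing else. The letters $u,v,w$ denote these variables minus their means.

**Assumption 1 (Independence).** The variables $U_{ik},V_{ik},W_{ij}^k$ are nonnegative, independent, and identically distributed within each family. We also allow the *flat* variant, in which $W_{ij}^1=\dots=W_{ij}^K$ is a single variable.

In particular, the two directions of a link are independent. This is our addition, since [1] does not specify the joint law across receivers.

**Assumption 2 (Scale).** The laws may depend on $N$. We have $\mathbb EW\to0$, and there are constants $c_1,C_1>0$ such that
$$c_1\le N\,\mathbb Ew^2\le C_1,\qquad N\,\mathbb Ew^4\le C_1,\qquad \mathbb Eu^2,\ \mathbb Ev^2\le C_1.$$

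This covers fixed laws with finite fourth moments and nonconstant $W$, measured in units of $\sqrt N$. It also covers sparse networks such as $W\sim\mathrm{Bernoulli}(d/N)$.

**Assumption 3 (Even Loads).** Each channel carries $n/K$ subscribers and $(N-n)/K$ other WSDs. The interference that the database does not know is independent of its data and its decisions. A sensing WSD faces $N/K$ independent links on each channel.

These conventions follow the appendix of [1]. Like [1], we count a WSD in the load of its own channel, using a dummy link $W_{ii}^k$. This changes each utility by $o(1)$.

Assumptions 1–3 hold throughout. Constants $c,C>0$ may change from line to line. They depend only on $K,c_1,C_1$ and on parameters declared fixed. The $o(1)$ terms are uniform over the stated range of $\eta$.

### B. Reports and Sensing

Utility is the reduction in expected interference relative to a random channel. With all variables independent, define
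$$G(\ell)=-\mathbb E\min_k\Big(u_k+\sum_{j=1}^{\ell}w_{kj}\Big),\qquad g(x)=G(\lfloor xN/K\rfloor),$$
$$S=-\mathbb E\min_k\Big(u_k+v_k+\sum_{j=1}^{N/K}w_{kj}\Big).$$
Thus $g(\eta)$ is the value of the report in [1], and $S$ is the value of perfect sensing. The formula for $g(x)$ also makes sense for $x>1$.

**Lemma 1.** *Fix $\delta>0$. For large $N$:*

*(a) $0\le G(\ell')-G(\ell)\le C\sqrt{(\ell'-\ell)/N}$ for $\ell\le\ell'$;*

*(b) $g(x+\delta)\ge g(x)+c$ for $0\le x\le2$;*

*(c) $g(1)\le S\le g(1)+\sqrt{K\,\mathbb Ev^2}$.*

In particular, a report never beats sensing.

### C. Recommendation Service

Let $\Omega$ be the set of assignments $\sigma:[n]\to[K]$ that put $n/K$ subscribers on each channel. Define
$$X_i^k(\sigma)=u_{ik}+\sum_{j:\sigma_j=k}w_{ij}^k,\qquad H(\sigma)=\sum_{i=1}^nX_i^{\sigma_i}(\sigma).$$
The database recommends a uniformly chosen minimizer of $H$. The unknown interference has mean zero after centering, so by symmetry each subscriber has utility
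$$A(\eta)=-\frac1n\,\mathbb E\min_{\sigma\in\Omega}H(\sigma).$$
No use of the database's data that keeps the loads even gives a higher average utility.

**Lemma 2 (Obedience).** *Conditionally on the recommendation being $\sigma$, the mean of $X_i^{\sigma_i}(\sigma)$ is at most zero, and the mean of $X_i^k(\sigma)$ is at least zero for every $k\ne\sigma_i$.*

Hence a subscriber who does not sense has no reason to deviate, even if the whole assignment is announced.

## IV. Value of Recommendation

### A. Self-Confirming Assignments

Give each subscriber an independent, uniformly random ordering of the channels for breaking ties. Let $f_i(\sigma)=\arg\min_kX_i^k(\sigma)$.

**Definition 1.** An assignment $\sigma\in\Omega$ is *self-confirming* if $f_i(\sigma)=\sigma_i$ for all $i$. Let $Z$ be the number of such assignments.

**Lemma 3.** *We have $\mathbb EZ\ge(n+1)^{-K}$ and $\mathbb EZ^2\le(n+1)^{K^2}$. Moreover,*
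$$\mathbb E\min_{\sigma\in\Omega}\#\{i:f_i(\sigma)\ne\sigma_i\}\le K\sqrt{n\ln(n+1)}.$$
*These bounds do not require Assumption 2.*

### B. Bounds on the Value

**Theorem 1 (Value of Recommendation).** *For every $\delta>0$ there is $c>0$ such that, for large $N$,*
$$A(\eta)\ge g(\eta)+c\qquad(\delta\le\eta\le1). \tag{1}$$
*Moreover,*
$$A(\eta)\le g(2\eta)+o(1)\qquad(0<\eta\le1). \tag{2}$$

The factor $2$ reflects the two directions of a link. A report lets a subscriber react to its incoming links, while a recommendation also accounts for its outgoing links. By (2), optimizing all channels jointly yields no more than this doubling. By (1), it yields more than everyone's selfish best choice.

### C. Online Recommendation

**Definition 2.** In an *online rule*, subscribers arrive one at a time. The database learns the newcomer's TV interference and its links to and from earlier subscribers, and then fixes its channel. The final assignment lies in $\Omega$. The loads $\ell_k(t)$ after $t$ arrivals must satisfy $\max_{t,k}\mathbb E|\ell_k(t)-t/K|=o(N)$.

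**Proposition 1 (Online Value).** *Fix $\delta>0$ and let $\eta\ge\delta$. Every online rule gives average utility at most*
$$\frac1\eta\int_0^\eta g(2x)\,dx+o(1), \tag{3}$$
*and a greedy rule attains (3). If $G$ is concave on $\{0,\dots,2N/K\}$, then (3) is at most $g(\eta)+o(1)\le S+o(1)$. This concavity always holds for $K=2$.*

Concavity is Assumption 4 of [1], extended here to $x\le2$. Under it, a non-vanishing advantage over sensing requires assigning subscribers together or revising earlier assignments.

## V. Market Share Threshold

### A. Existence and Range

**Theorem 2 (Threshold).** *For every $\delta>0$ there is $c>0$ such that the following hold for large $N$.*

*(a) $A(\eta')\ge A(\eta)+c$ whenever $\eta'\ge\eta+\delta$.*

*(b) $A(\eta)\le S+o(1)$ for $\eta\le1/2$, and $A(\eta)\le S-c$ for $\eta\le1/2-\delta$.*

*(c) There is $c_0>0$, depending only on $K,c_1,C_1$, with the following property. If $\mathbb Ev^2\le c_0^2$, then $\eta^*=\min\{\eta:A(\eta)>S\}$ exists, and*
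$$\tfrac12-o(1)\le\eta^*\le1-c_0.$$
*Furthermore, $A(\eta)\ge S+c$ for $\eta\ge\eta^*+\delta$, and $A(\eta)\le S-c$ for $\eta\le\eta^*-\delta$.*

Part (a) shows that recommendation has the positive network externality postulated in [1]. Some bound on $v$ is needed in (c), because outside interference raises $S$ and leaves $A$ unchanged.

**Proposition 2 (Sharpness).** *For every $K\ge2$ and $\varepsilon>0$, there are laws with $V=0$ for which $\eta^*\le1/2+\varepsilon$ for large $N$. There are also such laws for which $\eta^*\ge1-\varepsilon$ for large $N$.*

The first example has TV interference that dictates most channel choices. The second has very sparse interference.

### B. Competition under Free Sensing

In Stage II of [1], a WSD of type $\theta$, uniform on $[0,1]$, maximizes $\theta$ times its utility minus its payment. A market equilibrium is a vector of shares that these choices reproduce. If sensing is free, Lemma 1 shows that no report sells at a positive price.

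**Proposition 3 (Free Sensing).** *Suppose that sensing is free and the databases sell recommendations. Fix $p_0>0$. For large $N$, in every market equilibrium at most one database has subscribers at a price of at least $p_0$, and such a database has more than half of the market. If $\mathbb Ev^2\le c_0^2$, a single database has a price and a market equilibrium with revenue at least $cN$.*

## VI. Explicit Results for Fixed Laws

In this section the laws of $U,V,W$ do not depend on $N$. We assume that $U$ and $V$ have finite variance, and that $W$ is nonconstant with a finite fourth moment. Utilities are measured in units of $\sqrt N$. The rescaled variance of $V$ tends to zero, so Theorem 2(c) applies with no further condition.

Let $s^2=\operatorname{Var}(W)/K$, and let $a_r$ be the expected maximum of $r$ independent standard normals. We use the known existence of the Sherrington–Kirkpatrick ground state constant (see [8]):
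$$P_*=\lim_{n\to\infty}n^{-3/2}\,\mathbb E\max_{x\in\{\pm1\}^n}\sum_{i<j}\gamma_{ij}x_ix_j,$$
where the $\gamma_{ij}$ are independent standard normals. Numerically, $P_*\approx0.7632$.

**Proposition 4.** *Fix $\delta>0$ and let $\eta\ge\delta$.*

*(a) Up to $o(1)$, we have $S=a_Ks$ and $g(\eta)=a_Ks\sqrt\eta$, and the online value is $\frac{2\sqrt2}3a_Ks\sqrt\eta$.*

*(b) $A(\eta)\le s\sqrt{2\eta\ln K}+o(1)$.*

*(c) For $K=2$ in the flat variant, $A(\eta)=P_*s\sqrt\eta+o(1)$ and $\eta^*\to1/(\pi P_*^2)$.*

Since $a_K\sim\sqrt{2\ln K}$, part (b) shows that (1) is tight to leading order as $K\to\infty$. For two flat channels the limits are as follows.

| Service | Value relative to sensing | Beats sensing |
|---|---|---|
| Online recommendation | $0.943\sqrt\eta$ | never |
| Report | $\sqrt\eta$ | never |
| Optimal recommendation | $1.353\sqrt\eta$ | for $\eta$ above about $0.547$ |

The same threshold applies to data rates. Let $R(z)=\ln(1+P_0/(n_0+z))$ with fixed $P_0,n_0>0$, and let $\bar z$ be the mean unscaled interference on a channel.

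**Proposition 5 (Shannon Rate).** *Suppose also that $W>0$ almost surely and $\mathbb EW^6<\infty$. For $\eta\ge\delta$, the highest average expected rate that the database can give its subscribers is*
$$R(\bar z)+|R'(\bar z)|\sqrt N\,\big(A(\eta)+o(1)\big).$$
*The expected rate under perfect sensing is the same expression with $S$ in place of $A(\eta)$.*

## VII. Conclusion

With independent links and even loads, perfect sensing does not cap the value of a database's information. Coordination reduces expected interference by strictly more than reporting does, and asymptotically by at most what a doubled market share would give. A non-vanishing advantage over sensing therefore requires a majority. When outside interference has small variance, a share bounded away from one suffices.

Our lower bound is not constructive, and we do not claim an efficient algorithm that attains it. We also leave open reciprocal links and nonlinear rates outside the setting of Proposition 5.

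## Appendix

*Row $i$* consists of all the variables $u_{ik}$ and $w_{ij}^k$ of subscriber $i$, together with its tie-breaking order. The rows are independent and identically distributed. We write $w'$ for an independent copy of $w$.

### A. A Tail Estimate

**Lemma 4.** *Let $\zeta$ be symmetric, with $c/N\le\mathbb E\zeta^2\le C/N$ and $\mathbb E\zeta^4\le C/N$. Fix $\alpha,L>0$. For large $N$, a sum of at least $\alpha N$ independent copies of $\zeta$ exceeds $L$ with probability bounded away from zero.*

*Proof.* Form $M$ disjoint blocks of $\lfloor\alpha N/M\rfloor$ terms. Each block sum is symmetric, has variance at least $c\alpha/(2M)$, and has bounded fourth moment. Apply the Paley–Zygmund inequality to its square. It follows that the block sum exceeds $\sqrt{c\alpha/(4M)}$ with probability bounded below in terms of $M$. The unused terms have a nonnegative sum with probability at least $1/2$. These events are independent, and together they make the total exceed $\sqrt{c\alpha M}/2$. Choose $M$ so that this is at least $L$. ∎

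The lemma applies in particular to $\zeta=w-w'$.

### B. Proof for Lemma 1

Let $X,T$ be independent random vectors in $\mathbb R^K$, with $T$ centered, and let $a=\arg\min X$. Since $\mathbb ET_a=0$,
$$\mathbb E\min X-\mathbb E\min(X+T)=\mathbb E\big[X_a+T_a-\min(X+T)\big].$$
The right side is nonnegative. The left side is at most $\mathbb E\max_k|T_k|\le(\sum_k\mathbb ET_k^2)^{1/2}$. This proves (a) and (c).

For (b), let $X$ be the vector defining $g(x)$, and let $T$ collect the additional links. Choose a channel $a'\ne a$ as a function of $X$. The integrand on the right is at least $\big(T_a-T_{a'}-(X_{a'}-X_a)\big)_+$. By Chebyshev's inequality, $X_{a'}-X_a\le L$ with probability at least $1/2$ for some constant $L$. Given $X$, Lemma 4 shows that $T_a-T_{a'}>L+1$ with probability at least $c$. ∎

### C. Proof for Lemma 2

Let $q$ be the probability, given the data, that $\sigma$ is recommended. Every variable has coefficient $0$ or $1$ in every $H(\tau)$.

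If a variable $y$ does not occur in $H(\sigma)$, raising it cannot lower any difference $H(\tau)-H(\sigma)$. Hence $q$ is nondecreasing in $y$. As $y$ is centered and independent of the other variables, $\mathbb E[yq]\ge0$. Similarly, $\mathbb E[yq]\le0$ if $y$ occurs in $H(\sigma)$.

All terms of $X_i^{\sigma_i}(\sigma)$ occur in $H(\sigma)$, and for $k\ne\sigma_i$ no term of $X_i^k(\sigma)$ does. ∎

### D. Proof for Lemma 3

For fixed $\sigma\in\Omega$, the variables $X_i^1(\sigma),\dots,X_i^K(\sigma)$ are i.i.d., also in the flat variant. Hence $f_i(\sigma)$ is uniform and $\mathbb EZ=|\Omega|K^{-n}$. Among the at most $(n+1)^K$ load vectors of a uniformly random map $[n]\to[K]$, the even one is the most likely. This gives the first bound.

For a pair $\sigma,\tau\in\Omega$, let $\Gamma_{ab}=\#\{j:\sigma_j=a,\tau_j=b\}$. The entries of a row are exchangeable in $j$, so
$$p^\Gamma_{ab}=\mathbb P\big(f_i(\sigma)=a,\ f_i(\tau)=b\big)$$
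depends on $(i,\sigma,\tau)$ only through $\Gamma$. Also $\sum_{a,b}p^\Gamma_{ab}=1$. By independence of the rows,
$$\mathbb EZ^2=\sum_\Gamma\frac{n!}{\prod_{a,b}\Gamma_{ab}!}\prod_{a,b}(p^\Gamma_{ab})^{\Gamma_{ab}}.$$
Each summand is a multinomial probability, and so is at most $1$. There are at most $(n+1)^{K^2}$ tables $\Gamma$.

Let $Y$ be the minimum in the last claim. Changing one row changes $Y$ by at most $1$. The Cauchy–Schwarz and bounded differences inequalities give
$$(n+1)^{-K^2-2K}\le\mathbb P(Y=0)\le e^{-2(\mathbb EY)^2/n}.$$
The claim follows because $K^2+2K\le2K^2$. ∎

### E. Proof for Theorem 1: Lower Bound

Put $\Phi=-\min_\Omega H$ and $\ell=n/K$.

**Step 1: The planted law.** Let $\hat{\mathbb P}$ have density $Z/\mathbb EZ$ with respect to $\mathbb P$. To sample it, choose $\sigma\in\Omega$ uniformly and condition each row $i$ on $f_i(\sigma)=\sigma_i$.

Given $\sigma$, the rows remain independent, and each has density at most $K$ with respect to its original law. Under $\mathbb P$, symmetry makes $f_i(\sigma)$ independent of $\min_kX_i^k(\sigma)$. Therefore
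$$\hat{\mathbb E}H(\sigma)=-n\,g(\eta). \tag{4}$$
Jensen's inequality and Lemma 3 give
$$\mathrm{KL}(\hat{\mathbb P}\,\|\,\mathbb P)\le\ln\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le C\ln n. \tag{5}$$

**Step 2: Planting barely raises the optimum.** The function $\Phi$ is $1$-Lipschitz in each of the independent variables $y$ occurring in $H$, and $\sum_y\mathbb Ey^2\le Cn$. Let $\Phi_h$ be obtained by replacing each $y$ by $y\mathbf 1\{|y|\le h\}$. Then $|\Phi-\Phi_h|\le\sum_yy^2/h$, which has mean at most $Cn/h$ under both laws.

Reveal the variables one at a time under $\mathbb P$. The martingale difference of $\Phi_h$ at $y$ is bounded by $2h$ and has conditional variance at most $\mathbb Ey^2$. Take $\lambda=1/(2h)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\ln\mathbb Ee^{\lambda(\Phi_h-\mathbb E\Phi_h)}\le C\lambda^2n.$$
Apply the entropy inequality $\hat{\mathbb E}F\le\mathrm{KL}(\hat{\mathbb P}\|\mathbb P)+\ln\mathbb Ee^F$ to $F=\lambda(\Phi_h-\mathbb E\Phi_h)$. With (5) and $h=\sqrt{n/\ln n}$, we obtain
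$$\hat{\mathbb E}\Phi\le\mathbb E\Phi+C\sqrt{n\ln n}. \tag{6}$$

Equations (4) and (6) already give $A(\eta)\ge g(\eta)-o(1)$. It remains to improve the planted assignment by order $n$.

**Step 3: Swapping pairs.** Condition on $\sigma$. For a constant $\varepsilon\in(0,1/2]$, fix $m=\lfloor\varepsilon\ell\rfloor$ disjoint pairs $(i,i')$ with $\sigma_i=1$ and $\sigma_{i'}=2$. Let $I$ be their union, and let $O_k=\{j\notin I:\sigma_j=k\}$. The constants below do not depend on $\varepsilon$.

Let $H_I$ be the part of $H$ made of links with both ends in $I$. Put $\tilde X_i^k=u_{ik}+\sum_{j\in O_k}w_{ij}^k$. Whatever is done to the other pairs, swapping the channels of $i$ and $i'$ lowers $H-H_I$ by
$$D=\tilde X_i^1-\tilde X_i^2+\tilde X_{i'}^2-\tilde X_{i'}^1+\sum_{j\in O_1}(w_{ji}^1-w_{ji'}^1)+\sum_{j\in O_2}(w_{ji'}^2-w_{ji}^2). \tag{7}$$
Obtain $\tau\in\Omega$ by swapping every pair with $D>0$. Then
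$$H(\tau)=H(\sigma)-\sum_{\text{pairs}}D_++H_I(\tau)-H_I(\sigma).$$

The contribution of a row $i\in I$ to $H_I(\tau)$ is a sum of $m$ links. To bound its expected absolute value, remove the conditioning on this row, at the cost of a factor $K$. The links $(w_{ij}^k)_{j\in I}$ are then independent of $\tau$, because (7) contains no link inside $I$. The expected absolute value is therefore at most $K\sqrt{m\,\mathbb Ew^2}\le C\sqrt\varepsilon$. The same argument applies to $H_I(\sigma)$. With (4),
$$\hat{\mathbb E}\Phi\ge n\,g(\eta)+m\big(\hat{\mathbb E}D_+-C\sqrt\varepsilon\big). \tag{8}$$

**Step 4: $\hat{\mathbb E}D^2\le C$.** The density bound shows that the four terms $\tilde X$ in (7) have bounded second moments. The summands indexed by $j$ are independent and have second moments $O(1/N)$.

Their means are also $O(1/N)$. Indeed, fix $j$ and $k$, and let $i$ range over one channel class of $\sigma$. The $\ell$ variables $w_{ji}^k$ remain exchangeable under the planted law, and their sum has expected absolute value at most $K\sqrt{\ell\,\mathbb Ew^2}\le C$. So each has mean $O(1/\ell)$, and $\ell\ge\delta N/K$.

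**Step 5: Each row retains a symmetric component.** Let $\nu$ be the law of $(w,w')$ conditioned on $|w|,|w'|\le b$. Since
$$\mathbb E\big[(w-w')^2;\ \max(|w|,|w'|)>b\big]\le8\,\mathbb Ew^4/b^2,$$
we can fix a constant $b$ such that Lemma 4 applies to $w-w'$ under $\nu$. We claim that, for $j\in O_1$, the planted law of $(w_{ji}^1,w_{ji'}^1)$ is at least $c_2\nu$ for a constant $c_2\in(0,1)$.

Work under $\mathbb P$. Remove one link from each sum $X_j^k(\sigma)$, choosing the link from $i$ when $k=1$ and the link from $i'$ when $k=2$. The remaining sums $Y_1,\dots,Y_K$ are i.i.d. They are independent of the removed links and of $(w_{ji}^1,w_{ji'}^1)$.

By Lemma 4 and the symmetry of $u_{j2}-u_{j1}$, we have $\mathbb P(Y_2-Y_1>2b)\ge2c$. Let $x=\inf\{t:\mathbb P(Y_1\le t)\ge c\}$. Then $\mathbb P(Y_1\le x)\ge c$ and $\mathbb P(Y_1<x)\le c$, so $\mathbb P(Y_2>x+2b)\ge c$. Hence
$$\mathbb P\Big(Y_1+2b<\min_{k\ne1}Y_k\Big)\ge c^K.$$
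On this event, $f_j(\sigma)=1$ provided that all removed links lie in $[-b,b]$. A link does so with probability $1-O(1/N)$. Thus, given any value of $(w_{ji}^1,w_{ji'}^1)$ in $[-b,b]^2$, the probability that $f_j(\sigma)=1$ is at least $c^K/2$. Bayes' rule proves the claim.

**Step 6: A swap is profitable with probability bounded below.** By Step 5, we can sample the pairs $(w_{ji}^1,w_{ji'}^1)$, $j\in O_1$, as follows. Mark each $j$ independently with probability $c_2$. Draw its pair from $\nu$ if it is marked, and from the normalized residual law otherwise.

Since $|O_1|\ge\ell/2$, there are at least $\lfloor c_2\ell/4\rfloor$ marks with probability at least $3/4$. In that case let $T$ be the sum of $w_{ji}^1-w_{ji'}^1$ over the first $\lfloor c_2\ell/4\rfloor$ marked indices. Otherwise let $T=0$.

By Step 4, $\hat{\mathbb E}(D-T)^2\le C$. So $D-T\ge-L$ with probability at least $3/4$ for some constant $L$. Given the marks, $T$ and $D-T$ are independent. When there are enough marks, Lemma 4 gives $T>L+1$ with conditional probability at least $c$. Therefore $\hat{\mathbb P}(D>1)\ge c/2$, and $\hat{\mathbb E}D_+\ge c/2$.

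Finally, choose $\varepsilon$ so small that $C\sqrt\varepsilon\le c/4$ in (8), and apply (6). This proves (1). ∎

### F. Proof for Theorem 1: Upper Bound

**Step 1: Interpolation.** Partition the channels into *bands* $J$. There is one band in the flat variant, and there are $K$ singleton bands otherwise. Add $n$ *anchors* with fixed channels, $n/K$ on each channel. For nodes $x,y$, each a subscriber or an anchor, and $e=(x,y,J)$, let
$$\chi_e(\sigma)=\mathbf 1\{\sigma_x=\sigma_y\in J\}.$$

Give each $e$ an independent copy $w_e$ of $w$ and an independent Bernoulli variable $\xi_e$. The mean of $\xi_e$ is $t$ if both nodes are subscribers, $1-t$ if exactly one is, and $0$ otherwise. For fixed $\beta>0$, put
$$H_t(\sigma)=\sum_iu_{i\sigma_i}+\sum_e\xi_ew_e\chi_e(\sigma),\qquad\varphi(t)=\frac1\beta\,\mathbb E\ln\sum_{\sigma\in\Omega}e^{-\beta H_t(\sigma)}.$$

Clearly $\varphi(1)\ge nA(\eta)$. At $t=0$, the subscribers do not interact, and each has $2n/K$ independent links on every channel. Dropping the load constraint gives
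$$\varphi(0)\le n\,g(2\eta)+n\beta^{-1}\ln K. \tag{9}$$

**Step 2: The derivative.** Let $\epsilon_x=1$ for subscribers and $\epsilon_x=-1$ for anchors. Write $\langle\cdot\rangle$ for the Gibbs average of $H_t$, and define
$$\psi(p)=\beta^{-1}\,\mathbb E\ln\big(1-p+pe^{-\beta w}\big).$$

Fix an $e$ that involves a subscriber, and freeze all other variables. Let $F(z)$ be the value of $\beta^{-1}\ln\sum_\sigma e^{-\beta H_t(\sigma)}$ when the coefficient of $\chi_e$ is $z$. Let $\Delta(z)=\mathbb E_{w'}[F(z+w')-F(z)]$. Then $e$ contributes $\epsilon_x\epsilon_y\mathbb E\Delta(0)$ to $\varphi'(t)$, while $\mathbb E\Delta(\xi_ew_e)=\mathbb E\psi(\langle\chi_e\rangle)$.

The fourth derivative of $F$ is $\beta^3$ times the fourth cumulant of a Bernoulli variable, so $|F^{(4)}|\le\beta^3$. As $w$ is centered, Taylor's formula gives $|\Delta''|\le\beta^3\mathbb Ew^2$. A second application gives
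$$|\mathbb E\Delta(\xi_ew_e)-\mathbb E\Delta(0)|\le\beta^3(\mathbb Ew^2)^2.$$
Pairs of anchors can be added to the sum freely, because $\psi(0)=\psi(1)=0$. Hence
$$\varphi'(t)\le\sum_{x,y,J}\epsilon_x\epsilon_y\,\mathbb E\psi(\langle\chi_{xyJ}\rangle)+3Kn^2\beta^3(\mathbb Ew^2)^2. \tag{10}$$

**Step 3: The sign.** Put $\mu=\mathbb EW$ and $\rho=1-e^{-\beta w}<1$. Since $W\ge0$, we have $w\ge-\mu$. For large $N$, the negative part of $\rho$ therefore satisfies $\rho_-\le2\beta w_-\le2\beta\mu\le1/2$. The expansion
$$\psi(p)=-\frac1\beta\sum_{r\ge1}\frac{\mathbb E\rho^r}{r}\,p^r$$
converges absolutely on $[0,1]$, since $\sum_r\mathbb E|\rho|^r/r\le\beta\,\mathbb Ew_++\ln2$.

Let $\sigma^1,\dots,\sigma^r$ be independent Gibbs samples. Then
$$Q_r:=\sum_{x,y,J}\epsilon_x\epsilon_y\,\mathbb E\langle\chi_{xyJ}\rangle^r=\sum_J\sum_{k\in J^r}\mathbb E\Big\langle\Big(\sum_x\epsilon_x\mathbf 1\{\sigma_x^1=k_1,\dots,\sigma_x^r=k_r\}\Big)^2\Big\rangle.$$
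Thus $0\le Q_r\le4n^2$. Moreover, $Q_1=0$, because subscribers and anchors have the same loads.

The sum in (10) equals $-\beta^{-1}\sum_rQ_r\mathbb E\rho^r/r$. Its even terms are nonpositive, so it is at most
$$\frac{4n^2}\beta\sum_{r\ge3}\mathbb E\rho_-^r\le\frac{8n^2}\beta\,\mathbb E\rho_-^3\le64n^2\beta^2\mu\,\mathbb Ew^2.$$
Integrating (10) and using (9) gives
$$A(\eta)\le g(2\eta)+\frac{\ln K}\beta+C\beta^2\mu+\frac{C\beta^3}N$$
uniformly in $\eta$. Let $N\to\infty$ and then $\beta\to\infty$. ∎

### G. Proof for Proposition 1

*Upper bound.* Placing newcomer $t+1$ on channel $k$ adds to $H$ a TV term, a dummy link, and $2\ell_k(t)$ fresh links. Couple these sums to sums of length $\lfloor2t/K\rfloor$. Given the past, the expected decrease of $H$ is then at most
$$g(2t/N)+C\Big(N^{-1}\sum_k\big(1+|\ell_k(t)-t/K|\big)\Big)^{1/2}.$$
Take expectations and sum over $t$ to obtain (3).

*Greedy rule.* Start from any evenly loaded assignment of $n_1\ge0$ subscribers that is independent of the newcomers' data. Let $\ell(t)=\min_k\ell_k(t)$. For each channel, add the newcomer's TV term to its links to and from the first $\ell(t)$ members of that channel. Choose the channel with the smallest sum, breaking ties at random. Once some channel holds $n/K$ subscribers, fill the remaining places without looking at the data.

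By symmetry, the greedy choices are independent and uniform. Each lowers $H$ by $G(2\ell(t))$ in conditional expectation, since the ignored links are centered. The final filling contributes zero in expectation.

By Doob's inequality, the largest deviation of the greedy loads from $t/K$ has mean $O(\sqrt n)$. The number of places left for the final filling is at most $K$ times this deviation. So the rule satisfies the load condition, and by Lemma 1(a) its total expected gain is $N\int_{n_1/N}^{n/N}g(2x)\,dx+o(N)$.

Taking $n_1=0$ attains (3). Starting instead from an optimal assignment gives, for $\eta<\eta'$,
$$\eta'A(\eta')\ge\eta A(\eta)+\int_\eta^{\eta'}g(2x)\,dx-o(1). \tag{11}$$

*Concavity.* If $G$ is concave, apply Jensen's inequality to its linear interpolation. This bounds (3) by $g(\eta)+o(1)$. For $K=2$, $G(\ell)$ is half the expected absolute difference of the two channel sums. Hence
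$$G(\ell)=\frac1\pi\int_0^\infty\frac{1-|\mathbb Ee^{itu}|^2\,|\mathbb Ee^{itw}|^{2\ell}}{t^2}\,dt,$$
and the integrand is concave in $\ell$. ∎

### H. Proof for Theorem 2

(a) We have $g(2x)\ge g(2\eta)$ on $[\eta,\eta']$. By Lemma 1(b), $g(2x)\ge g(2\eta)+c$ for $x\ge\eta+\delta/2$. Thus (11) and (2) give
$$\eta'A(\eta')\ge\eta A(\eta)+(\eta'-\eta)g(2\eta)+\tfrac{c\delta}2-o(1)\ge\eta'A(\eta)+\tfrac{c\delta}2-o(1).$$

(b) Combine (2) with Lemma 1.

(c) Take $c$ from (1) with $\delta=1/2$. For $\eta\ge1/2$, Lemma 1 gives
$$A(\eta)-S\ge c-C\sqrt{1-\eta}-\sqrt K\,c_0.$$
If $c_0$ is small, this is positive for $\eta\ge1-2c_0$. Hence $\eta^*\le1-c_0$ for large $N$. The lower bound on $\eta^*$ follows from (b). The last two claims follow from (a), by comparison with the shares $\eta^*$ and $\eta^*-K/N$. ∎

### I. Proof for Proposition 2

*Threshold near $1$.* Let $U=V=0$ and $W\sim\mathrm{Bernoulli}(dK/N)$. Interference is nonnegative, so $A(\eta)\le d\eta$. A sensing WSD sees independent nonnegative integer levels of mean $d$. Their minimum is at most the product of the first two, so $S\ge d-d^2$. Thus $\eta^*\ge1-d$, and we take $d=\varepsilon$.

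*Threshold near $1/2$.* Let $V=0$, let $\sqrt NW$ be exponential with variance $K$, and let $U$ be uniform on $\{L,2L,\dots,ML\}$. Let $r$ be the number of channels on which a WSD's TV interference is smallest. Put $q=\mathbb P(r\ge2)\le K^2/M$ and $\bar a=\mathbb Ea_r>0$. Neither depends on $L$. The central limit theorem and dominated convergence give
$$\lim_{L\to\infty}\lim_{N\to\infty}\big(S-g(0)\big)=\bar a.$$

Run the greedy rule of Appendix G with two changes. Process the subscribers with $r=1$ first, and restrict each choice to the channels of smallest TV interference. Given all the values of $r$, the choices are still independent and uniform. So the final filling affects $O(\sqrt n)$ subscribers in expectation.

The TV terms contribute $g(0)-o(1)$ per subscriber. With probability tending to one, every subscriber with $r\ge2$ is preceded by at least $(1-q)n-o(n)$ others. Its links then contribute at least $a_r\sqrt{2\eta(1-q)}-o(1)$ in expectation. Therefore
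$$A(\eta)\ge g(0)+\bar a\sqrt{2\eta(1-q)}-o(1).$$
Let $\eta$ tend to a limit in $(1/2,\min\{1,1/2+\varepsilon\})$. Choose $M$ so that $2\eta(1-q)>1$ in the limit, and then choose $L$ large. This gives $A(\eta)>S$ for large $N$. ∎

### J. Proof for Proposition 3

A database with share $\eta$ and price at least $p_0$ has buyers only if $A(\eta)-S\ge p_0$. For large $N$, Theorem 2(b) then forces $\eta>1/2$, which can hold for only one database.

For the second claim, take the feasible share $\eta$ nearest to $1-c_0/2$. Theorem 2(c) gives $A(\eta)-S\ge c$. At the price $(1-\eta)(A(\eta)-S)$, exactly the types $\theta>1-\eta$ prefer the database, so $\eta$ is a market equilibrium. The revenue is $N\eta(1-\eta)(A(\eta)-S)$. ∎

### K. Proof for Proposition 4

Part (a) follows from the central limit theorem, the bounded second moments, and Proposition 1.

For (b) and (c), the rescaled TV terms change $\mathbb E\min H$ by $o(n)$ and can be dropped. We then use Lindeberg replacement, as in [18]. The function $\beta^{-1}\ln\sum_\Omega e^{-\beta H}$ is within $n\beta^{-1}\ln K$ of $-\min H$, and its third derivative in each link is bounded by $\beta^2$. Replacing the links one at a time by Gaussians of the same variance changes its mean by $O(\beta^2n^2N^{-3/2})=o(n)$. Since $\beta$ is arbitrary, we may assume that the links are Gaussian.

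Each $H(\sigma)$ is then centered Gaussian with variance $ns^2\eta$. The expected maximum of at most $K^n$ such variables is at most $ns\sqrt{2\eta\ln K}$. This proves (b).

For (c), write $\mathbf 1\{\sigma_i=\sigma_j\}=(1+x_ix_j)/2$ with $x\in\{\pm1\}^n$. Up to a centered term that does not depend on $x$,
$$-H=\frac s{\sqrt N}\sum_{i<j}\gamma_{ij}x_ix_j.$$
By sign symmetry, the unconstrained maximizer is uniform on the cube up to a global sign. It can therefore be balanced by $d$ flips, with $\mathbb Ed=O(\sqrt n)$. These flips change the sum by at most $C\|\gamma\|\sqrt{nd}$, where $\|\gamma\|$ is the operator norm of the symmetric matrix $(\gamma_{ij})$. Since $\mathbb E\|\gamma\|^2=O(n)$, the expected change is $O(n^{5/4})$.

Hence $A(\eta)=P_*s\sqrt\eta+o(1)$. Comparing this with $S=s/\sqrt\pi+o(1)$ gives the threshold. ∎

### L. Proof for Proposition 5

We use unscaled variables. Choose $\kappa>0$ with $\mathbb P(W<\kappa)\le1/(4K)$. Outside an event of probability $e^{-cN}$, for every $i$ and $k$ fewer than $N/(2K)$ of the links $W_{ij}^k$ are below $\kappa$. Every interference level $z_i$ is then at least $cN$ under every evenly loaded assignment. Consequently,
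$$|R(z_i)-R(\bar z)-R'(\bar z)(z_i-\bar z)|\le CN^{-3}(z_i-\bar z)^2. \tag{12}$$

Let $w^k$ be the $n\times n$ matrix $(w_{ij}^k)$. A nonzero term in the expansion of $\mathbb E\operatorname{tr}\big((w^k(w^k)^\top)^3\big)$ uses each entry at least twice, and so has at most four free indices. Thus $\mathbb E\|w^k\|^6=O(n^4)$ and $\mathbb E\|w^k\|^2=O(n^{4/3})$.

Links between subscribers contribute at most $Cn\sum_k\|w^k\|^2$ to $\sum_i(z_i-\bar z)^2$, uniformly in $\sigma$. The remaining terms, summed over all $i$ and $k$, contribute $O(nN)$ in expectation. So the maximum over $\sigma$ of the average error in (12) has mean $O(N^{-5/3})$. This is negligible compared with $|R'(\bar z)|\sqrt N$, which has order $N^{-3/2}$. The exceptional event is negligible by the boundedness of $R$ and the Cauchy–Schwarz inequality.

Maximizing the expected linear term means minimizing $H$, which proves the first claim. For sensing, apply (12) to the smallest of the $K$ levels, whose mean squared distance from $\bar z$ is $O(N)$. ∎
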